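# Stochastic Gradients under Nuisances without Curvature: How Often Must One Orthogonalize?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonalized stochastic gradient descent corrects each gradient with an operator defined at the unknown optimum. When the risk is convex but not strongly convex, the optimum cannot be located at any guaranteed rate, so the operator must be fitted elsewhere and then refitted. We determine how many fits are needed. If the nuisance estimate has error $\varepsilon$, the optimal nuisance contribution to the excess risk after $k$ fits is of order $\varepsilon^{2-2^{-k}}$. A restarted stochastic gradient algorithm attains this order in every dimension, without smoothness in the target parameter. Lower bounds in a query model match it up to a constant for quadratic risks, and match its exponent for a scalar weighted median. Thus $\log_2\log_2(1/\varepsilon)+O(1)$ fits are necessary and sufficient for second-order error. We also show that convex risks do not need the universal orthogonality condition of orthogonal statistical learning.

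## 1 Introduction

Learning with missing outcomes, distribution shift, or estimated features leads to problems of the form

$$
\min_{\theta\in\Theta}\ L(\theta,g_0),\qquad L(\theta,g):=\mathbb E_{Z\sim\mathbb P}[\ell(\theta,g;Z)], \tag{1}
$$

where the nuisance $g_0$ is known only through an estimate $\hat g$ with $\|\hat g-g_0\|_{\mathcal G}\le\varepsilon$.

Yu, Mehta, Luedtke and Harchaoui (2025) analyze stochastic gradient descent (SGD) for (1). They prove that the nuisance contributes $O(\varepsilon^2)$ to the squared error in general, and $O(\varepsilon^4)$ under Neyman orthogonality. For non-orthogonal risks they introduce orthogonalized SGD, which subtracts a correction built from an estimate of an *orthogonalizing operator* $\Gamma_0$.

Strong convexity plays two roles in that theory. It turns a small gradient bias into a small parameter error. It also resolves a circularity: $\Gamma_0$ is a derivative at the minimizer $\theta_\star$, so estimating it requires a preliminary estimate of $\theta_\star$.

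Many convex risks have no usable curvature. Examples include hinge losses, quantile losses without a density lower bound, and least squares with weak instruments. A point of small risk can then be far from every minimizer, and an operator fitted there can be far from $\Gamma_0$. One remedy is to orthogonalize at all $\theta$ simultaneously, as in the *universal orthogonality* condition of Foster and Syrgkanis (2023). In general, this requires estimating a continuum of operators. We therefore ask:

> How many orthogonalizing operators does a convex risk need, and what does each one gain?

**Contributions.** We measure error by the excess risk $\mathcal E(\theta):=L(\theta,g_0)-\min_\Theta L(\cdot,g_0)$.

1. For a convex risk, orthogonality at the optimum alone gives SGD a nuisance error of $O(\varepsilon^2)$. Neither strong convexity nor universal orthogonality is needed (Thm. 1).
2. For a non-orthogonal risk, refitting the operator $k$ times along the SGD trajectory gives error $O(\varepsilon^{2-2^{-k}})$ (Thm. 2). The successive exponents are $1,\tfrac32,\tfrac74,\dots$
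3. These exponents are optimal among methods that learn about $g_0$ through $k$ such corrections (Thm. 3). They remain optimal for a scalar target, even if each correction is replaced by several exact linear measurements of the true risk (Thm. 4).

Both upper bounds use the convexity of $L(\cdot,g)$ at nuisances farther from $g_0$ than $\hat g$ is, although the algorithms never visit them.

Sec. 2 gives the setting, Sec. 3 the algorithms and results, and Sec. 4 the comparison with earlier work. Complete proofs are in the Appendix.

## 2 Orthogonal Statistical Learning with Convex Risks

Let $\Theta\subset\mathbb R^d$ be compact and convex with diameter at most $R$. Let $\mathcal G$ be a normed space and $\mathcal G_r(g_0)$ its closed ball of radius $r$ around $g_0$. We write $S(\theta,g;z)$ for a measurable subgradient oracle and $S(\theta,g)$ for its mean. The estimate $\hat g$ comes from independent data and is treated as fixed.

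> **Example 1** (Inverse Propensity Weighting). We observe $Z=(X,T,TY)$, where $T\in\{0,1\}$ is independent of $Y$ given $X$. Let $\pi(x)=\mathbb P(T=1\mid X=x)$, and let $\ell_0$ be convex and $1$-Lipschitz in $\theta$. Take
> $$\ell(\theta,g;Z)=T\,g(X)^2\,\ell_0(\theta;X,Y),\qquad g_0=\pi^{-1/2},\qquad \|g\|_{\mathcal G}^2=\mathbb E[Tg(X)^2].$$
> Writing the weight as a square makes the risk convex for every $g$. The choice $\ell_0=|\theta-Y|$ gives the weighted median.

> **Example 2** (Estimated Features). Let $g_0(W)=\mathbb E[X\mid W]$ and $\ell(\theta,g;Z)=\frac12(Y-\langle\theta,g(W)\rangle)^2$, with the $L_2$ norm on $\mathcal G$. This is two-stage least squares. Its curvature is the strength of the instrument $W$, which may be arbitrarily small.

**Neyman Orthogonality.** We use the following local condition.

> **Definition 1** (Orthogonality at the Optimum). The risk is orthogonal at $(\theta_\star,g_0)$ if, for all $\theta\in\Theta$ and $g\in\mathcal G_r(g_0)$,
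> $$\langle S(\theta_\star,g_0),\theta-\theta_\star\rangle\ge0\quad\text{and}\quad\langle \mathrm D_gS(\theta_\star,g_0)[g-g_0],\theta-\theta_\star\rangle=0 .$$

The first condition is first-order optimality. Universal orthogonality would require the derivative in the second to vanish at every point of $\Theta$.

**Orthogonalizing Away from the Optimum.** Since $\theta_\star$ is unavailable, we attach corrections to other points, or to mixtures of points.

> **Definition 2** (Anchor and Correction). An *anchor* is a finitely supported probability measure $\nu$ on $\Theta$. A *correction* is a function $C:\mathcal Z\to\mathbb R^d$. Its *error at $\nu$* is
> $$e(C,\nu):=\mathbb E[C(Z)]-\int\big(S(a,\hat g)-S(a,g_0)\big)\,\nu(da).$$

Orthogonalizing operators produce corrections with second-order error. Suppose that $g_0$ minimizes a risk of its own, as in the two-stream setting of Yu et al. (2025). Let this risk have stochastic gradient $\psi(g;z)$, mean gradient $\Psi(g)$, and invertible Hessian $H_{gg}$ at $g_0$. Define

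$$
\Gamma(\nu):=\Big(\int \mathrm D_gS(a,g_0)\,\nu(da)\Big)H_{gg}^{-1}.
$$

For $\nu=\delta_{\theta_\star}$, this is their formula for $\Gamma_0$, with $H_{gg}$ taken from the nuisance's risk. Given an estimate $\hat\Gamma$, put $C(z)=\hat\Gamma\psi(\hat g;z)$. If $\|\Psi(\hat g)-H_{gg}(\hat g-g_0)\|\le\beta'\varepsilon^2$, then Taylor's theorem and Asm. 1(b) below give

$$
\|e(C,\nu)\|_2\le\|H_{gg}\|_{\rm op}\,\|\hat\Gamma-\Gamma(\nu)\|_{\rm op}\,\varepsilon+\big(\beta/2+\beta'\|\hat\Gamma\|_{\rm op}\big)\varepsilon^2. \tag{2}
$$

So an operator estimated as accurately as the nuisance yields a correction with error $O(\varepsilon^2)$.

In Example 1, a correction costs one regression. Let $\hat\gamma$ estimate

$$\gamma_\nu(x)=\mathbb E\Big[\int\nabla\ell_0(a;X,Y)\,\nu(da)\ \Big|\ X=x,\,T=1\Big],$$

and take $C(Z)=\hat\gamma(X)(T\hat g(X)^2-1)$. Then $e(C,\nu)=\mathbb E[T(\hat g^2-g_0^2)(\hat\gamma-\gamma_\nu)]$, the usual product of two errors.

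## 3 Stochastic Gradient Optimization

**Notation and Assumptions.** The following conditions involve no curvature and no second derivative in $\theta$.

**Assumption 1.** For all $\theta,\theta'\in\Theta$, $g\in\mathcal G_r(g_0)$ and $h\in\mathcal G$:

- (a) *Convexity:* $L(\theta',g)\ge L(\theta,g)+\langle S(\theta,g),\theta'-\theta\rangle$.
- (b) *Smoothness in the nuisance:* $S(\theta,\cdot)$ is twice continuously differentiable along segments, with $\|\mathrm D_gS(\theta,g)[h]\|_2\le\alpha\|h\|_{\mathcal G}$ and $\|\mathrm D_g^2S(\theta,g)[h,h]\|_2\le\beta\|h\|_{\mathcal G}^2$.
- (c) *Second moment:* $\mathbb E\|S(\theta,\hat g;Z)\|_2^2\le G^2$.

Example 1 satisfies (a) and (b) with $r=1$, $\alpha=4$, $\beta=2$, and satisfies (c) when $\hat g$ is bounded. Example 2 satisfies all three when $X$, $Y$ and $\hat g$ are bounded.

**Stochastic Gradient Algorithm.** Given a correction $C$, a *run of length $n$* starts anywhere in $\Theta$ and uses fresh observations to compute

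$$
\theta^{(j)}=\Pi_\Theta\Big(\theta^{(j-1)}-\eta\big[S(\theta^{(j-1)},\hat g;Z_j)-C(Z_j)\big]\Big),\qquad \eta=\frac{R}{G\sqrt n}. \tag{3}
$$

Here $\Pi_\Theta$ is Euclidean projection. The *trajectory* of the run is the empirical measure of $\theta^{(0)},\dots,\theta^{(n-1)}$. Its *output* $\bar\theta$ is the mean of the trajectory. Plain SGD is the case $C=0$.

**Theorem 1.** *Suppose that Asm. 1 holds and $\varepsilon\le r/2$. The output of plain SGD satisfies the following bounds.*

1. *If the risk is orthogonal at $(\theta_\star,g_0)$, then*
$$\mathbb E\,\mathcal E(\bar\theta)\le \frac{4RG}{\sqrt n}+3\beta R\,\varepsilon^2 .$$
2. *If in addition $\mathcal E(\theta)\ge\frac\mu2\|\theta-\theta_\star\|_2^2$ on $\Theta$, then*
$$\mathbb E\,\mathcal E(\bar\theta)\le \frac{8RG}{\sqrt n}+\frac{18\beta^2}{\mu}\,\varepsilon^4 .$$
3. *Suppose instead that $(\theta_\star,g_0)$ minimizes $L$ over $\Theta\times\mathcal G_r(g_0)$, and that $|\mathrm D_g^2L[h,h]|\le\alpha_2\|h\|_{\mathcal G}^2$ there. Then $\mathbb E\,\mathcal E(\bar\theta)\le4RG/\sqrt n+4\alpha_2\varepsilon^2$.*

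Part 2 recovers the fourth power of Yu et al. (2025) from quadratic growth at the true nuisance only.

Two examples delimit Part 1. Take $\Theta=[-1,1]$, $g_0=0$, $\hat g=\varepsilon$ and $\theta^{(0)}=1$, with exact gradients. Both risks below are orthogonal to every order at $\theta_\star=0$, and in both SGD never moves.

- For $L=(\varepsilon-g)^2\theta^2$, the excess risk is $\varepsilon^2$. The exponent in Part 1 is therefore sharp.
- For $L=(\varepsilon-g)\theta^2$, the excess risk is $\varepsilon$. This risk is convex for all $g\in\mathcal G_\varepsilon(g_0)$, so some margin between $\varepsilon$ and $r$ is necessary.

**Re-orthogonalized Stochastic Gradient Algorithm.** By Part 3, a nuisance that jointly minimizes the risk needs no operator for second-order excess risk. The remaining case is a non-orthogonal risk whose nuisance is defined separately, as in Example 1. For $k\ge0$ and $n_i=\lceil2^{i-k}n\rceil$, the algorithm is as follows.

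1. Run plain SGD for $n_0$ steps, and let $\nu_0$ be its trajectory.
2. For $i=1,\dots,k$, fit a correction $C_i$ at the anchor $\nu_{i-1}$. Run (3) with $C_i$ for $n_i$ steps, and let $\nu_i$ be the trajectory.
3. Return the mean $\bar\theta_k$ of $\nu_k$.

The runs use at most $2n+k$ observations in total. Each correction is constant in $\theta$, so each run minimizes a convex function. Like Yu et al. (2025), we treat the fitting procedure as a black box.

**Assumption 2.** Each $C_i$ is fitted before the observations of run $i$ are drawn, and $\mathbb E\|e(C_i,\nu_{i-1})\|_2\le\zeta$. Almost surely, $\mathbb E_Z\|S(\theta,\hat g;Z)-C_i(Z)\|_2^2\le G^2$ for all $\theta\in\Theta$.

This asks each operator to be accurate at its own anchor. It need not be close to $\Gamma_0$.

**Theorem 2.** *Suppose that Asms. 1 and 2 hold and $0<\varepsilon\le r/64$. For every $k\ge0$,*

$$
\mathbb E\,\mathcal E(\bar\theta_k)\le\frac{14RG}{\sqrt n}+4R\zeta+192\,R(\alpha r+\beta r^2)\Big(\frac\varepsilon r\Big)^{2-2^{-k}} .
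$$

*If $k\ge\log_2\log_2(r/\varepsilon)$, the last term is at most $384R(\alpha/r+\beta)\varepsilon^2$.*

Suppose that $\zeta=O(\varepsilon^2)$, as in (2). The table shows the nuisance accuracy that suffices for the rate $n^{-1/2}$ of SGD with a known nuisance.

| Operators fitted | $0$ | $1$ | $2$ | $k$ | $\lceil\log_2\log_2(r/\varepsilon)\rceil$ |
|---|---|---|---|---|---|
| Nuisance term | $\varepsilon$ | $\varepsilon^{3/2}$ | $\varepsilon^{7/4}$ | $\varepsilon^{2-2^{-k}}$ | $\varepsilon^2$ |
| Sufficient $\varepsilon$ | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-2/7}$ | $n^{-1/(4-2^{1-k})}$ | $n^{-1/4}$ |

**Lower Bounds.** To isolate the number of fits, we remove sampling noise and computational cost. A *$k$-round method* knows $\hat g$, $\varepsilon$, and the whole function $L$ on $\Theta\times\mathcal G$, but not $g_0$. It asks $k$ adaptively chosen questions and returns $\hat\theta\in\Theta$. Its rules are measurable and may be randomized. We consider two kinds of question.

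- An *anchor query* submits $\nu$ and receives a vector within $\zeta$ of $\int S(a,g_0)\,\nu(da)$. This is equivalent to receiving the mean of a correction with error at most $\zeta$.
- A *linear query of width $q$* submits any $q$ linear functionals and receives their exact values on $L(\cdot,g_0)$. These may include risk values and averaged gradients.

With exact gradients and $n\to\infty$, the algorithm of Thm. 2 is a $k$-round method with anchor queries. The following bounds concern this query model. They do not restrict procedures that use the raw data in other ways, for instance to improve $\hat g$.

**Theorem 3.** *Let $0\le k\le\log_2\log_2(1/\varepsilon)-4$ and $\zeta>0$. There are a dimension $d$, an estimate $\hat g$, and a risk that is quadratic in $\theta$ with the following property. For every $k$-round method with anchor queries, there are a $g_0$ within $\varepsilon$ of $\hat g$ and valid answers such that*

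$$
\mathbb E\,\mathcal E(\hat\theta)\ge2^{-15}\,\varepsilon^{2-2^{-k}} .
$$

*Asm. 1 holds with $R=2$, $r=1$, $\alpha=7$, $\beta=2$, $G=1$.*

This construction uses a large dimension and inexact answers. The exponent depends on neither.

**Theorem 4.** *Let $k,q\ge1$ and $0<\varepsilon\le1$. There is a family of weighted median problems (Example 1) on $\Theta=[0,1]$, all with the same $L$ and $\hat g$, and all with $\pi\ge1/3$ and $\|\hat g-g_0\|_{\mathcal G}\le\varepsilon$, such that every $k$-round method with linear queries of width $q$ satisfies*

$$
\mathbb E\,\mathcal E(\hat\theta)\ge(kq+1)^{-27k^2}\,\varepsilon^{2-2^{-k}}
$$

*on some member of the family.*

In particular, with a fixed number of rounds, error $O(\varepsilon^2)$ requires a number of functionals that is polynomial in $1/\varepsilon$.

**Corollary 5.** *Consider all risks satisfying Asm. 1 with the constants of Thm. 3, and let $\zeta=\varepsilon^2$. For each sufficiently large constant $K$, the least number of anchor queries guaranteeing $\mathbb E\,\mathcal E(\hat\theta)\le K\varepsilon^2$ is $\log_2\log_2(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.*

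Sufficiency is Thm. 2. For necessity, either $k>\log_2\log_2(1/\varepsilon)-4$, or Thm. 3 forces $\varepsilon^{-2^{-k}}\le2^{15}K$.

## 4 Related Work

Yu et al. (2025) assume a smooth, strongly convex risk and take an estimate of $\Gamma_0$ as an input. Foster and Syrgkanis (2023) prove a fast rate under strong convexity and orthogonality at the optimum, and a second-order slow rate under universal orthogonality. Their slow rate also covers nonconvex risks. Thm. 1 shows that for convex risks the local condition suffices. Foster and Syrgkanis also construct orthogonal losses by adding a term linear in the target, and our corrections have this form.

Localized debiased machine learning (Kallus et al., 2024) is the closest method in purpose. It avoids a continuum of regressions by fitting target-dependent nuisances at one preliminary estimate. Its guarantees require a well-identified target and a convergent preliminary estimate. Our results show that, without identification, one localization guarantees only the exponent $3/2$. Repeated debiasing is also familiar from targeted maximum likelihood (van der Laan and Rubin, 2006). Automatic debiasing for M-estimands (van der Laan et al., 2025) and higher-order orthogonality (Mackey et al., 2018; Bonhomme et al., 2026) address inference on identified targets. We know of no earlier characterization of the number of debiasing rounds needed without curvature.

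In optimization, tilting a proxy objective to match one true gradient is the idea behind DANE (Shamir et al., 2014) and the proxy method of Woodworth et al. (2023). If the proxy and true Hessians differ by $O(\varepsilon)$, the optimal convex rate under that hypothesis is $\varepsilon/k^2$ (Arjevani and Shamir, 2015; Kovalev et al., 2022). That theory would call for $\varepsilon^{-1/2}$ operators to reach $\varepsilon^2$. Thm. 2 needs only $\log\log(1/\varepsilon)$, because our two risks lie inside a smooth family of convex functions.

Several ingredients of the proofs are classical. Lem. 6 is the standard regret bound for SGD (Zinkevich, 2003; Nemirovski et al., 2009). Lem. 7 applies the inequality of Glaeser (1963) for nonnegative functions in the nuisance variable. Mixture anchors are related to the accuracy certificates of Nemirovski et al. (2010). Thm. 3 uses a reweighted chain function (Nesterov, 2004), hidden by random directions as in Woodworth and Srebro (2016). For the median, re-orthogonalization resembles interpolation search, whose complexity is also doubly logarithmic (Yao and Yao, 1976). That analogy informs Thm. 4.

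**Conclusion.** For convex risks, each new orthogonalizing operator halves the gap between the nuisance exponent and two, and no method in the query model does better. We have not determined the sharp per-round exponent under growth conditions. Bounding $\zeta$ for particular regression learners is also a separate problem.

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- S. Bonhomme, K. Jochmans, W. K. Newey, and M. Weidner. Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842, 2026.
- D. J. Foster and V. Syrgkanis. Orthogonal statistical learning. *Annals of Statistics*, 2023.
- G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 1963.
- N. Kallus, X. Mao, and M. Uehara. Localized debiased machine learning: Efficient inference on quantile treatment effects and beyond. *JMLR*, 2024.
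- D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. *NeurIPS*, 2022.
- L. Mackey, V. Syrgkanis, and I. Zadik. Orthogonal machine learning: Power and limitations. *ICML*, 2018.
- A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.
- A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 2010.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.
- L. van der Laan, A. Bibaut, N. Kallus, and A. Luedtke. Automatic debiased machine learning for functionals of nonparametric M-estimands. arXiv:2501.11868, 2025.
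- M. J. van der Laan and D. Rubin. Targeted maximum likelihood learning. *International Journal of Biostatistics*, 2006.
- B. Woodworth, K. Mishchenko, and F. Bach. Two losses are better than one: Faster optimization using a cheaper proxy. *ICML*, 2023.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- A. C. Yao and F. F. Yao. The complexity of searching an ordered random table. *FOCS*, 1976.
- F. Yu, R. Mehta, A. Luedtke, and Z. Harchaoui. Stochastic gradients under nuisances. *NeurIPS*, 2025. arXiv:2508.20326.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Appendix

## A Convergence Proofs for Stochastic Gradient

### A.1 Overview

For $|t|\le r/\varepsilon$, write

$$g_t=g_0+t(\hat g-g_0),\qquad L_t=L(\cdot,g_t),\qquad S_t=S(\cdot,g_t).$$

The truth is $t=0$, and the algorithm runs at $t=1$. Asm. 1(b) gives

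$$
\|\partial_tS_t(\theta)\|_2\le\alpha\varepsilon,\qquad\|\partial_t^2S_t(\theta)\|_2\le\beta\varepsilon^2. \tag{4}
$$

**Proof Outline.** SGD controls the linearized regret at $t=1$. A second difference transfers this control to $t=0$, and convexity at $t=2$ bounds the extra term.

### A.2 Technical Lemma

**Lemma 6.** *Consider a run (3) whose corrected oracle has second moment at most $G^2$. Let $\nu$ be its trajectory and $V(a)=S_1(a)-\mathbb E[C(Z)]$. Then*

$$
\rho:=\sup_{\theta\in\Theta}\int\langle V(a),a-\theta\rangle\,\nu(da)\qquad\text{satisfies}\qquad\mathbb E\rho\le\frac{2RG}{\sqrt n}.
$$

*Proof.* Let $V_j$ be the bracket in (3). Projection is nonexpansive, so expanding $\|\theta^{(j)}-\theta\|_2^2$ and summing gives, for every $\theta\in\Theta$,

$$
\sum_{j=1}^n\langle V_j,\theta^{(j-1)}-\theta\rangle\le\frac{R^2}{2\eta}+\frac\eta2\sum_{j=1}^n\|V_j\|_2^2 .
$$

The right side has mean at most $RG\sqrt n$. The vectors $\omega_j=V(\theta^{(j-1)})-V_j$ are martingale differences, and

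$$
\sum_j\langle\omega_j,\theta^{(j-1)}-\theta\rangle\le\sum_j\langle\omega_j,\theta^{(j-1)}-\theta^{(0)}\rangle+R\Big\|\sum_j\omega_j\Big\|_2 .
$$

This right side also has mean at most $RG\sqrt n$. Neither bound depends on $\theta$. Add them and divide by $n$. ∎

### A.3 Proof of Theorem 1

Fix $a\in\Theta$ and put $\phi(t)=\langle S_t(a),a-\theta_\star\rangle$. By (4),

$$
\phi(0)\le2\phi(1)-\phi(2)+\beta\varepsilon^2\|a-\theta_\star\|_2 .
$$

Since $g_2\in\mathcal G_r(g_0)$, the field $S_2$ is monotone. Combining this with a Taylor expansion of $t\mapsto S_t(\theta_\star)$ and Definition 1 gives

$$
\phi(2)\ge\langle S_2(\theta_\star),a-\theta_\star\rangle\ge-2\beta\varepsilon^2\|a-\theta_\star\|_2 .
$$

Convexity of $L_0$ gives $\mathcal E(a)\le\phi(0)$. Hence

$$
\mathcal E(a)\le2\langle S_1(a),a-\theta_\star\rangle+3\beta\varepsilon^2\|a-\theta_\star\|_2. \tag{5}
$$

Part 1 follows by integrating (5) over the trajectory and applying Jensen's inequality and Lem. 6.

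For Part 2, the last term of (5) is at most

$$\frac\mu4\|a-\theta_\star\|_2^2+\frac{9\beta^2\varepsilon^4}{\mu}\le\frac12\mathcal E(a)+\frac{9\beta^2\varepsilon^4}{\mu}.$$

Rearrange and integrate as before.

For Part 3, put $F(t)=L_t(a)-L_t(\theta_\star)$. Then $\mathcal E(a)=F(0)\le2F(1)-F(2)+2\alpha_2\varepsilon^2$ and $F(1)\le\phi(1)$. Joint minimality implies that $t\mapsto L_t(\theta_\star)$ is stationary at zero and that

$$-F(2)\le L_2(\theta_\star)-L_0(\theta_\star)\le2\alpha_2\varepsilon^2 .$$

Integrating over the trajectory completes the proof. ∎

## B Convergence Proofs for Re-orthogonalized Stochastic Gradient

### B.1 Overview

Small excess risk does not make a point a good anchor, since its gradient may still be large. We measure an anchor by

$$
\Delta(\nu):=\sup_{\theta\in\Theta}\big\{\lambda_\nu(\theta)-\mathcal E(\theta)\big\},\qquad\lambda_\nu(\theta):=\int\langle S_0(a),a-\theta\rangle\,\nu(da).
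$$

This is finite because $\|S_0\|_2\le G+\alpha\varepsilon$. Define the Bregman divergence

$$
B_t(\theta,a):=L_t(\theta)-L_t(a)-\langle S_t(a),\theta-a\rangle\ge0 .
$$

A measure in place of an argument denotes integration over that argument. Convexity gives $\mathcal E(\nu)\le\lambda_\nu(\theta_\star)$ for any minimizer $\theta_\star$. Also, $B_0(\theta,\nu)=\mathcal E(\theta)-\mathcal E(\nu)+\lambda_\nu(\theta)$. Therefore

$$
0\le\mathcal E(\nu)\le\Delta(\nu),\qquad B_0(\theta,\nu)\le2\mathcal E(\theta)+\Delta(\nu). \tag{6}
$$

**Proof Outline.**

1. Show that a small Bregman divergence is insensitive to the nuisance.
2. Express the bias left by a correction through three such divergences.
3. Solve the resulting recursion for $\Delta(\nu_i)$.

### B.2 Technical Lemmas

**Lemma 7.** *For all $\theta,a\in\Theta$ and $1\le t\le r/\varepsilon$,*

$$
|B_1(\theta,a)-B_0(\theta,a)|\le\frac{B_0(\theta,a)}t+2\beta R\varepsilon^2t .
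$$

*Proof.* A convex function on a segment is the integral of any selection of its subgradients. Thus

$$
b(s):=B_s(\theta,a)=\int_0^1\big\langle S_s(a+x(\theta-a))-S_s(a),\theta-a\big\rangle\,dx .
$$

By (4), $|b''|\le\kappa:=2\beta R\varepsilon^2$. Since $L_t$ and $L_{-t}$ are convex,

$$
0\le b(\pm t)\le b(0)\pm tb'(0)+\kappa t^2/2 .
$$

Hence $|b'(0)|\le b(0)/t+\kappa t/2$. Finally, $|b(1)-b(0)|\le|b'(0)|+\kappa/2$ and $t\ge1$. ∎

**Lemma 8** (One-round improvement). *Let $\nu$ be an anchor, $C$ a correction, and $e=e(C,\nu)$. Let $\nu^+$ be the trajectory of a run with correction $C$, and let $\rho$ be its quantity from Lem. 6. For $6\le t\le r/\varepsilon$,*

$$
\Delta(\nu^+)\le\frac4t\,\Delta(\nu)+12\beta R\varepsilon^2t+2\rho+2R\|e\|_2 .
$$

*Proof.* Write $h=S_0-S_1$ and $\tilde B=B_0-B_1$. By Definition 2,

$$
S_0(a)=V(a)+e+\int\big(h(a)-h(a')\big)\,\nu(da').
$$

Expanding the definition of $\tilde B$ gives the three-point identity

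$$
\langle h(a)-h(a'),a-\theta\rangle=\tilde B(\theta,a)+\tilde B(a,a')-\tilde B(\theta,a').
$$

Integrate over $a\sim\nu^+$ and $a'\sim\nu$, and apply Lem. 7 to each term:

$$
\lambda_{\nu^+}(\theta)\le\rho+R\|e\|_2+\frac{B_0(\theta,\nu^+)+B_0(\nu^+,\nu)+B_0(\theta,\nu)}t+6\beta R\varepsilon^2t .
$$

By (6), the three divergences are at most

$$2\mathcal E(\theta)+\Delta(\nu^+),\qquad2\Delta(\nu^+)+\Delta(\nu),\qquad2\mathcal E(\theta)+\Delta(\nu),$$

respectively. Since $t\ge6$, it follows that

$$
\lambda_{\nu^+}(\theta)-\mathcal E(\theta)\le\rho+R\|e\|_2+\frac12\Delta(\nu^+)+\frac2t\Delta(\nu)+6\beta R\varepsilon^2t .
$$

Take the supremum over $\theta$ and rearrange. ∎

### B.3 Proof of Theorem 2

Let $u=\varepsilon/r\le1/64$, $A=R(\alpha r+\beta r^2)$, and $\delta_i=\mathbb E\Delta(\nu_i)$. The first run has $\|S_0-V\|_2\le\alpha\varepsilon$, so Lem. 6 gives

$$\delta_0\le Au+2RG/\sqrt{n_0}.$$

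For $i\ge1$, apply Lem. 8 with $t=8u^{-2^{-i}}$. This is allowed because $8\le t\le8u^{-1/2}\le1/u$. Applying Lem. 6 conditionally on the past and on $C_i$, we obtain

$$
\delta_i\le\tfrac12u^{2^{-i}}\delta_{i-1}+96A\,u^{2-2^{-i}}+\frac{4RG}{\sqrt{n_i}}+2R\zeta .
$$

Since $u^{2^{-i}}u^{2-2^{1-i}}=u^{2-2^{-i}}$, induction gives

$$
\delta_i\le192A\,u^{2-2^{-i}}+\sum_{j=0}^i2^{j-i}\Big(\frac{4RG}{\sqrt{n_j}}+2R\zeta\Big).
$$

At $i=k$, the sum is at most

$$\frac{4RG}{\sqrt n}\sum_{l\ge0}2^{-l/2}+4R\zeta\le\frac{14RG}{\sqrt n}+4R\zeta .$$

Jensen's inequality and (6) give $\mathbb E\,\mathcal E(\bar\theta_k)\le\delta_k$. The last claim holds because $u^{-2^{-k}}\le2$ when $k\ge\log_2\log_2(1/u)$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 3

**Step 1: the instances.** Let $\Theta$ be the unit ball of $(\mathbb R^p)^{k+1}$, with blocks $\theta_0,\dots,\theta_k$. A nuisance is $g=(c,W_0,\dots,W_{k-1})$, where $c\in\mathbb R^p$ and $W_i\in\mathbb R^{p\times p}$. Its norm is the Euclidean norm of all entries. Set $\hat g=0$ and

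$$
L(\theta,g)=\frac12\sum_{i=0}^k\|Q_i\|_2^2-\langle c,\theta_0\rangle,
$$

where $Q_i=\sigma_i\theta_i-W_i\theta_{i+1}$ for $i<k$ and $Q_k=\sigma_k\theta_k$. The weights are

$$
w_i=2^{i-k-2},\qquad\sigma_0=\sqrt\varepsilon,\qquad\sigma_{i+1}=\sqrt{\varepsilon w_i\sigma_i}.
$$

Draw $v_0,\dots,v_k$ independently and uniformly from the unit sphere of $\mathbb R^p$. Define $g_0$ by

$$c=\varepsilon w_0v_0,\qquad W_i=\varepsilon w_{i+1}v_iv_{i+1}^\top.$$

Since $\sum_iw_i^2\le1/12$, we have $\|g_0\|_{\mathcal G}\le\varepsilon$.

In block notation, $S=(\Sigma-W)^\top(\Sigma-W)\theta-(c,0,\dots,0)$. Here $\|\Sigma\|_{\rm op}\le1$, and $\|W\|_{\rm op}\le2$ on $\mathcal G_1(g_0)$. This gives the stated constants for the exact gradient oracle.

**Step 2: the excess risk.** Induction on $i$ gives

$$
\sigma_i\ge\frac{w_i}4\,\varepsilon^{1-2^{-i-1}}. \tag{7}
$$

The restriction on $k$ then implies $\varepsilon w_{i+1}/\sigma_i\le8\varepsilon^{2^{-k-1}}\le1/4$ for $i<k$.

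At $g_0$, the sum $\sum_iw_i\sigma_i\langle v_i,Q_i\rangle$ telescopes to $\langle c,\theta_0\rangle$. Hence, up to an additive constant,

$$
L(\theta,g_0)=\frac12\sum_{i=0}^k\|Q_i-w_i\sigma_iv_i\|_2^2 .
$$

Every term vanishes at $\theta_i=x_iv_i$, where $x_k=w_k$ and $x_i=w_i+(\varepsilon w_{i+1}/\sigma_i)x_{i+1}$. Backward induction gives $0\le x_i\le2w_i$, so this point belongs to $\Theta$. Keeping only the last term and using (7),

$$
\langle\theta_k,v_k\rangle\le0\quad\Longrightarrow\quad\mathcal E(\theta)\ge\tfrac12w_k^2\sigma_k^2\ge2^{-13}\varepsilon^{2-2^{-k}}. \tag{8}
$$

**Step 3: one direction per round.** The gradient is affine, so an anchor query is a gradient query at the anchor's mean $a\in\Theta$.

Consider the *truncated* interaction, in which round $j$ returns the gradient with $W_i$ set to zero for all $i\ge j-1$. Given the method's randomness, induction shows that query $j$ depends only on $v_0,\dots,v_{j-2}$. Its answer depends only on $v_0,\dots,v_{j-1}$. The output is therefore independent of $v_k$, and satisfies the hypothesis of (8) with probability at least $1/2$.

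The truncated answer omits at most $3k$ terms. Up to sign, they are

$$\sigma_iW_ia_{i+1},\qquad\sigma_iW_i^\top a_i,\qquad W_i^\top W_ia_{i+1},\qquad i\ge j-1.$$

Each has norm at most $|\langle v_l,a_l\rangle|$ for some $l\ge j-1$. Since $v_l$ is independent of $a$, this has mean at most $p^{-1/2}$. By Markov's inequality, all truncated answers are within $\zeta$ of the truth except with probability $3k^2/(\zeta\sqrt p)$. Choose $p$ so that this is at most $1/4$.

Let the actual oracle return the truncated answer whenever it is valid, and the exact gradient otherwise. The two interactions coincide with probability at least $3/4$. So (8) applies to the output with probability at least $1/4$. Averaging over $v_0,\dots,v_k$ proves the theorem. ∎

### C.2 Proof of Theorem 4

**Proof Outline.** We index the slopes of a piecewise linear risk by the leaves of a tree. Each round leaves the level of some child undetermined, and following these children selects a leaf. Volume-preserving shears then show that, with substantial probability, the method cannot determine the sign of the slope at this leaf.

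**Step 1: the instances.** Put $b=kq+1$, $N=b^k$, $\Lambda=64bN^2$, and

$$
m_i=\Lambda^{-i}\varepsilon^{2-2^{1-i}}\quad(0\le i\le k+1),\qquad\tau_i=4bN\,m_{i+1}\quad(0\le i\le k).
$$

Then $m_0=1$, and direct substitution gives

$$
m_{i+1}\le\frac{m_i}\Lambda,\qquad\tau_i\le\frac{m_i}{16N},\qquad\frac{\tau_i^2}{m_i}\le\frac{\varepsilon^2}{(16N)^2}. \tag{9}
$$

Consider the tree of words $w$ over $\{0,\dots,b-1\}$ of length $|w|\le k$. It has $N$ leaves and $M\le2N$ nodes. Write $w|i$ for the prefix of length $i$. For $\xi\in\mathbb R^M$, indexed by the nodes, define

$$
f_w(\xi)=\sum_{i=1}^{|w|}w_im_i+\sum_{i=0}^{|w|}\tau_i\,\xi_{w|i}.
$$

List the leaf values in lexicographic order as $f_1,\dots,f_N$, and set

$$
p_0=\tfrac12+f_1,\qquad p_j=f_{j+1}-f_j\quad(1\le j<N),\qquad p_N=\tfrac12-f_N .
$$

These numbers sum to one and are affine in $\xi$. Let $\hat p_j$ be their values at $\xi=0$.

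For $1\le j<N$, let $i$ be the first depth at which leaves $j$ and $j+1$ differ. Then $\hat p_j=m_i-(b-1)\sum_{l=i+1}^km_l$. For $j\in\{0,N\}$, let $i=0$. In both cases, (9) shows that for $\xi\in[-1,1]^M$,

$$
\hat p_j\ge m_i/4,\qquad|p_j-\hat p_j|\le2\sum_{l=i}^k\tau_l\le4\tau_i\le\hat p_j/2. \tag{10}
$$

In Example 1, take

$$\mathbb P(X=j)=p_j,\qquad Y=X/N,\qquad\pi(j)=\frac{\hat p_j}{2p_j}\in[\tfrac13,1],\qquad\hat g\equiv\sqrt2 .$$

Since $\mathbb P(X=j,T=1)=\hat p_j/2$, neither $L$ nor the norm depends on $\xi$. By (9) and (10),

$$
\|\hat g-g_0\|_{\mathcal G}^2=\sum_j\big(\sqrt{\hat p_j}-\sqrt{p_j}\big)^2\le\sum_j\frac{(p_j-\hat p_j)^2}{\hat p_j}\le\frac{(N+1)\varepsilon^2}{4N^2}\le\varepsilon^2 .
$$

The true risk is $\sum_jp_j|\theta-j/N|$. Its slope on $((j-1)/N,j/N)$ is $2f_j$.

Let $s=m_{k+1}$, and draw $\xi$ uniformly from

$$
\Omega=\big\{\xi\in[-1,1]^M:\ |f_j(\xi)|\le s\text{ for some }j\big\}.
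$$

Integrating first over the root coordinate gives

$$
\operatorname{vol}(\Omega)\le N\,\frac{2s}{\tau_0}\,2^{M-1}. \tag{11}
$$

This distribution does not depend on the method. It therefore suffices to bound the average excess risk of a deterministic method.

**Step 2: an undetermined path.** Each requested functional is affine in $\xi$. Extending the method's rules measurably if necessary, the interaction is defined for all $\xi\in\mathbb R^M$.

Let $\mathcal A_i(\xi)$ be the answers from the first $i$ rounds. Let $\mathcal K_i$ be the common kernel of the linear parts of the corresponding functionals, with $\mathcal K_0=\mathbb R^M$. The fibre of $\mathcal A_i$ through $\xi$ is $\xi+\mathcal K_i$. For $i\ge1$, the space $\mathcal K_i$ is determined by $\mathcal A_{i-1}$.

Let $V_0$ be the root and $u_0$ its coordinate vector. For $1\le i\le k$, the node $V_{i-1}$ has $b>iq$ children. Hence $\mathcal K_i$ contains a nonzero vector $u_i$ supported on these children. Normalize it so that $\|u_i\|_\infty=1$ and some entry equals $+1$. Let $V_i$ be the child with that entry. Gaussian elimination with fixed tie-breaking makes $(u_i,V_i)$ a measurable function of $\mathcal A_{i-1}$. Write

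$$F_i(\xi)=f_{V_i(\xi)}(\xi).$$

We need one fact about these fibres.

> A measurable bijection that maps each fibre of $\mathcal A_i$ onto itself, preserving Lebesgue measure on that fibre, preserves volume in $\mathbb R^M$.

To see this, let $\xi$ be standard Gaussian, with density $\varphi$. By induction over the rounds, its conditional law given $\mathcal A_i$ has density proportional to $\varphi$ on the fibre. Thus $\operatorname{vol}(U)=\mathbb E[\mathbf 1_U(\xi)/\varphi(\xi)]$ is an integral of the fibre measures of $U$, with weights that do not depend on $U$.

**Step 3: shears.** For $0\le i<k$, define

$$
\Phi_i(\xi)=\xi-\frac{F_{i+1}(\xi)-F_i(\xi)}{\tau_i}\,u_i .
$$

On a fibre of $\mathcal A_i$, the objects $u_i,V_i,V_{i+1}$ are constant, and $u_i$ is parallel to the fibre. The numerator equals $l\,m_{i+1}+\tau_{i+1}\xi_{V_{i+1}}$, where $l$ is the last letter of $V_{i+1}$. It involves no coordinate of depth $i$, whereas $u_i$ is supported at depth $i$. So $\Phi_i$ is an affine shear of each fibre, and hence a volume-preserving bijection.

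Because $u_i$ has entry $1$ at $V_i$,

$$
F_{i+1}(\Phi_i(\xi))=F_i(\xi). \tag{12}
$$

The map $\Phi_i$ changes only coordinates of depth $i$. If the coordinates of depth $i+1$ lie in $[-1,1]$, each change is at most $bm_{i+1}/\tau_i=1/(4N)$.

Finally, define

$$\Phi_k(\xi)=\xi-\frac{3s}{2\tau_k}\,u_k.$$

This map preserves volume, every answer, and the leaf $V_k$. It lowers $F_k$ by $3s/2$. It changes only coordinates of depth $k$, each by at most $1/(4N)$.

**Step 4: indistinguishable pairs.** Let

$$
U=\Big\{\xi:\ \tau_0\xi_{\rm root}\in[s/2,s],\ \ |\xi_w|\le1-\tfrac1{4N}\text{ for every other node }w\Big\}.
$$

Since $M\le2N$,

$$
\operatorname{vol}(U)\ge\frac s{4\tau_0}\,2^{M-1}. \tag{13}
$$

Put $U^+=\Phi_{k-1}\circ\dots\circ\Phi_0(U)$ and $U^-=\Phi_k(U^+)$. On $U$ we have $|\xi_{\rm root}|\le1/(4N)$, and each depth is moved at most once. Both sets therefore lie in $[-1,1]^M$.

By (12), $F_k\in[s/2,s]$ on $U^+$, and so $F_k\in[-s,-s/2]$ on $U^-$. Thus $U^+$ and $U^-$ are disjoint subsets of $\Omega$, each with the volume of $U$.

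For $\xi\in U^+$, the method returns the same $\hat\theta$ on $\xi$ and on $\Phi_k(\xi)$. On the interval of length $1/N$ indexed by $V_k$, the first risk has slope at least $s$ and the second has slope at most $-s$. If $\hat\theta$ lies to the right of the interval's midpoint, convexity gives the first instance excess risk at least $s/(2N)$. Otherwise the second instance has this excess risk.

Integrating over the pairs and using (11) and (13), the average excess risk over $\Omega$ is at least

$$
\frac{\operatorname{vol}(U)}{\operatorname{vol}(\Omega)}\cdot\frac s{2N}\ \ge\ \frac s{16N^2}\ \ge\ \Lambda^{-k-2}\,\varepsilon^{2-2^{-k}} .
$$

The theorem follows from $\Lambda\le b^{2k+7}$ and $(2k+7)(k+2)\le27k^2$. ∎
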